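# Boosting-Based Characterization of Higher-Arity PAC Learning from Random Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the PAC$_k$ model of Kobayashi, Kuriyama and Takeuchi, a learner recovers a $k$-ary relation from its axis-parallel slices through points drawn from an unknown product measure. Finite VC$_k$ dimension is sufficient for learning. However, Chernikov and Towsner showed that it is not necessary unless the learner is restricted, which leaves the original model without a characterization. This work supplies one. A flip dimension is defined through finite edge-colored graphs, and a class is proved to be learnable exactly when this dimension is finite. The main tool is a boosting algorithm that works although reweighting destroys the product structure. It yields a dichotomy: either no learner beats random guessing, or a polynomial number of samples suffices. For each bound on the dimension, the worst rate is given by a Zarankiewicz number, up to constants and one logarithmic factor. Upper and lower sample bounds that match up to constants at fixed confidence are also obtained for every individual class. Explicit examples show that pseudo-cubes do not characterize learnability and that improper learners are necessary.

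**Index Terms**—Higher-arity PAC learning, boosting, sample complexity, Zarankiewicz problem.

## I. Introduction

Relational data often arrive one row or column at a time. A compound is screened against a whole panel of targets, or a new test is run on every stored specimen. The goal is then to predict the entries whose row and column have both never been examined. Kobayashi, Kuriyama and Takeuchi formalized this task for relations of arity $k$ as PAC$_k$ learning [1], [2]. The case $k=1$ is ordinary PAC learning.

Three kinds of higher-arity models have been studied, and they differ in what the learner sees. In high-arity PAC learning [3], it sees the labels on a sampled finite grid and predicts at fresh points. In sample completion [4], it fills in missing labels of the sampled grid. In PAC$_k$ learning, it sees the entire slices through the sampled points, including the parts that carry no probability.

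The expected characterization of the third model was finiteness of the VC$_k$ dimension [5]. Necessity was stated in [2], and sufficiency remained open. Chernikov and Towsner later proved sufficiency [7], using their qualitative packing lemma [6]. In the revised version of [7], they also observed that necessity fails: the slices may reveal the target outside a shattered box. They restored the equivalence by requiring the learner to be local. To our knowledge, no characterization of the original model has been given.

For ordinary PAC learning, one-inclusion graphs give optimal prediction rules [8], [9], [11], and these can be converted into high-probability learners [12]. Pseudo-cubes characterize multiclass learning [9], [10]. Boosting turns any uniform advantage over guessing into arbitrarily small error [13], [14].

This work treats the original model with no restriction on the learner, and three obstacles arise. First, a slice can carry unboundedly much information, so counting label patterns on a grid does not measure the difficulty of a class. Second, the direct analogue of a pseudo-cube does not imply hardness. Finally, boosting needs a weak learner for the current errors. The errors do not form a product set, whereas the learner is only guaranteed to work under product measures.

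We obtain the following results.

1. A combinatorial quantity, the flip density, is shown to determine the sample complexity of every class at fixed confidence, up to constants in the accuracy and in the sample size (Theorem 1).
2. A boosting algorithm for product measures is designed. It packs small boxes into the current error set, which turns an advantage on grids of one fixed size into arbitrarily small error (Theorem 2).
3. Learnability, weak learnability, polynomial learnability and finiteness of the flip dimension are proved equivalent (Theorem 3). The resulting rate is optimal up to constants and a logarithm. Under finite VC$_k$ dimension the logarithm is removed (Theorem 4).

Section II states the problem, and Section III collects the tools. Section IV proves the characterization. Section V treats finite VC$_k$ dimension and agnostic learning, Section VI gives two separating examples, and Section VII concludes.

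**Notation:** We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=1$. A graph $G$ has vertex set $V(G)$ and $e(G)$ edges. The minimum of an empty set of integers is $\infty$.

## II. Problem Formulation

Consider a product $X=X_1\times\dots\times X_k$ and a nonempty class $\mathcal F\subseteq\{-1,1\}^X$. The *slice* of $f$ at $a\in X_i$ is the restriction of $f$ to $\{x\in X:x_i=a\}$.

An *$m$-grid* is an array $A=(a_{i,j})_{i\in[k],j\in[m]}$ with $a_{i,j}\in X_i$. Repetitions are allowed. Its $i$-th *side* is $(a_{i,1},\dots,a_{i,m})$. We write $f|_A$ for the family of slices of $f$ at the entries of $A$.

A target $f\in\mathcal F$ and a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_k$ are fixed and unknown. A sample of $m$ independent points from $\mu$ forms an $m$-grid $A$ with independent entries. The learner receives $(A,f|_A)$ and returns a function $\hat f:X\to\{-1,1\}$, whose error is

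$$\operatorname{err}(\hat f)=\mu\{x:\hat f(x)\ne f(x)\}.$$

Let $M(\varepsilon,\delta)$ be the least $m\ge1$ for which some learner has $\mathbb P(\operatorname{err}(\hat f)>\varepsilon)\le\delta$ for all $f$ and $\mu$. The class is *PAC$_k$-learnable* if $M(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta\in(0,1)$. We also use the minimax risk

$$R(m)=\inf_{\text{learners}}\ \sup_{f,\mu}\ \mathbb E\operatorname{err}(\hat f).$$

Learners may be randomized.

**Assumption 1.** The sets $X_1,\dots,X_k$ are nonempty and countable.

**Remark 1.** This assumption only removes questions of measurability. The class may be uncountable, and no bound depends on the sizes of the sets $X_i$.

Three questions are addressed.

1. Which quantity determines $M(\varepsilon,\delta)$ for a given class?
2. Does an advantage over guessing imply learnability?
3. Which classes are learnable, and how slowly can a learnable class be learned?

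## III. Preliminaries

### A. Cells of a Grid

The *cells* of an $n$-grid $B=(b_{i,j})$ are the elements $c\in[n]^k$. A cell represents the point $B(c)=(b_{1,c_1},\dots,b_{k,c_k})$. The *pattern* of $f$ on $B$ is the vector $(f(B(c)))_c$.

Deleting entry $c_i$ from side $i$, for every $i$, gives an $(n-1)$-grid $B\setminus c$. Conversely, $A\oplus_c x$ denotes the grid obtained from an $(n-1)$-grid $A$ by inserting $x_i$ at position $c_i$ of side $i$.

If $c'\ne c$, then $c'_i\neq c_i$ for some $i$, so $B(c')$ lies on a slice at an entry of $B\setminus c$. Therefore

$$f|_{B\setminus c}\ \text{ determines }\ f(B(c'))\ \text{ for every }c'\ne c. \tag{1}$$

### B. VC$_k$ Dimension and Zarankiewicz Numbers

An *$s$-box* is a product of $k$ sets of size $s$.

**Definition 1** (VC$_k$ dimension [5]). $\mathrm{VC}_k(\mathcal F)$ is the supremum of the $s$ for which $\mathcal F$ realizes all labelings of some $s$-box in $X$.

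**Definition 2** (Zarankiewicz number). Let $z_s(n)$ be the largest size of a subset of $[n]^k$ that contains no $s$-box. Put

$$\rho_s(n)=z_s(n)/n^k,\qquad \zeta_s(\varepsilon)=\min\{n\ge1:\rho_s(n)\le\varepsilon\}.$$

The function $z_s$ is nondecreasing. The bound $z_s(n)=O_{k,s}(n^{k-1/s^{k-1}})$ of [16], [17] gives

$$\zeta_s(\varepsilon)=O_{k,s}\big(\varepsilon^{-s^{k-1}}\big). \tag{2}$$

For $k=2$ and $s\in\{2,3\}$, this order is exact [16], [18].

**Lemma 1** ([8]). If $P\subseteq\{-1,1\}^D$ has VC dimension at most $z$, then the graph joining the members of $P$ at Hamming distance one has an orientation with all out-degrees at most $z$.

## IV. Main Results

The argument has four parts. We define the dimension, relate it to the sample complexity of a given class, construct the boosting algorithm, and derive the characterization.

### A. Flip Graphs and the Flip Dimension

**Definition 3.** A *flip graph* on an $n$-grid $B$ is a finite nonempty graph $G$ with the following structure.

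- Each vertex $v$ carries a concept $f_v\in\mathcal F$. Concepts may repeat.
- Each edge is colored by a cell, and edges at the same vertex have different colors.
- If an edge $vv'$ has color $c$, then
$$f_v|_{B\setminus c}=f_{v'}|_{B\setminus c}\quad\text{and}\quad f_v(B(c))\ne f_{v'}(B(c)).$$

The *density* of $G$ is its average degree divided by $n^k$. It lies in $[0,1]$.

**Definition 4.** The *flip density* $\varphi(n)$ is the supremum of the densities of flip graphs on $n$-grids. The *flip dimension* is

$$\mathrm{fd}(\mathcal F)=\sup\big(\{0\}\cup\{s\ge1:\varphi(s)=1\}\big).$$

We also write $\nu(\varepsilon)=\min\{n\ge1:\varphi(n)\le\varepsilon\}$.

**Example 1.** Let $S$ be a subset of an $n$-box. Suppose that $\mathcal F$ contains every function that equals $-1$ outside $S$. Changing the label of one point of $S$ changes only the slices through that point. Hence the cube $\{-1,1\}^S$ is a flip graph, and $\varphi(n)\ge|S|/n^k$.

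**Lemma 2.** The function $\varphi$ is nonincreasing.

*Proof.* Take a flip graph on an $n$-grid, where $n\ge2$. Delete an independent uniformly random position from each side, and keep the edges whose colors survive. This gives a flip graph on an $(n-1)$-grid. Each edge survives with probability $(1-1/n)^k$, so the expected density is unchanged. □

A *rule* assigns a number $p^f(A,x)\in[-1,1]$ to a grid $A$ and a point $x$, and it depends on $f$ only through $f|_A$. It is *symmetric* if it is invariant under separate permutations of the sides of $A$. The next lemma adapts the duality and compactness arguments used for one-inclusion graphs [8], [11].

**Lemma 3.** For every $n\ge1$ there is a symmetric rule $p_n$ such that, for every $n$-grid $B$ and every $f\in\mathcal F$,

$$\frac1{n^k}\sum_c f(B(c))\,p_n^f(B\setminus c,B(c))\ \ge\ 1-\varphi(n). \tag{3}$$

*Proof.* Fix $B$. We seek numbers $h_B(c,o)\in[-1,1]$, indexed by cells $c$ and possible observations $o=f|_{B\setminus c}$, such that

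$$\sum_c\big[1-f(B(c))\,h_B(c,f|_{B\setminus c})\big]\le\varphi(n)n^k\quad\text{for all }f\in\mathcal F. \tag{4}$$

First consider a finite subclass. For a distribution $\pi$ on it, let $\pi(c,o,y)$ be the probability that $f|_{B\setminus c}=o$ and $f(B(c))=y$. The minimum over $h_B$ of the $\pi$-average of the left side of (4) is

$$2\sum_{c,o}\min\{\pi(c,o,1),\pi(c,o,-1)\}. \tag{5}$$

If $\pi$ is rational, represent it as the uniform distribution on a finite multiset of concepts. For each $(c,o)$, match as many members with label $1$ as possible to members with label $-1$, and color these edges $c$. By (1), no pair is joined in two colors. The result is a flip graph whose average degree is (5).

Thus (5) is at most $\varphi(n)n^k$ for rational $\pi$, and by continuity for all $\pi$. The minimax theorem gives (4) on the finite subclass. Each constraint in (4) defines a closed subset of a product of copies of $[-1,1]$. Compactness therefore gives (4) on all of $\mathcal F$.

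To define $p_n^f(A,x)$, put $c_0=(n,\dots,n)$ and $B=A\oplus_{c_0}x$. Average

$$h_{\sigma B}\big(\sigma c_0,\ f|_{\sigma B\setminus\sigma c_0}\big)$$

over all $k$-tuples $\sigma$ of permutations of $[n]$, acting on the positions of the sides. This is a symmetric rule. For any $n$-grid $B$, the value $p_n^f(B\setminus c,B(c))$ is the average of $h_{\sigma B}(\sigma c,f|_{\sigma B\setminus\sigma c})$. Averaging (4) over the grids $\sigma B$ proves (3). □

### B. Sample Complexity of a Given Class

For an $n$-grid $B$, let $\mu_B$ be the law of $B(c)$ for a uniform cell $c$. It is a product measure.

**Lemma 4.** Let $G$ be a flip graph on an $n$-grid $B$. Run a learner with $m$ samples from $\mu_B$ on the target $f_v$. Let $Z_v$ count the colors $c$ present at $v$ for which its output is wrong at $B(c)$. Then its error is at least $Z_v/n^k$, and

$$\sum_v\mathbb E Z_v\ \ge\ (1-km/n)\,e(G). \tag{6}$$

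Consequently,

$$R(m)\ \ge\ \tfrac12(1-km/n)\,\varphi(n). \tag{7}$$

*Proof.* The first assertion follows from the definition of $\mu_B$. Generate the sample by drawing $m$ uniform positions on each side. Use the same positions and the same internal randomness for all targets.

Call $c$ *missed* if, for every $i$, position $c_i$ is not drawn on side $i$. This has probability $(1-1/n)^{km}\ge1-km/n$. If the color of an edge is missed, its two endpoints give the learner the same input. The output is then wrong at $B(c)$ for one of them. Summing over the edges gives (6), and averaging over the vertices gives (7). □

**Theorem 1.** For every class, every $\varepsilon\in(0,1)$ and every $\delta\in(0,1/8]$,

$$\frac{\nu(16\varepsilon)}{2k}\ \le\ M(\varepsilon,\delta)\ \le\ 2\nu(\varepsilon/4)+\frac{32\ln(1/\delta)}{\varepsilon}. \tag{8}$$

The upper bound holds for all $\delta\in(0,1)$.

*Proof.* **Step 1: Lower bound.** Suppose that a learner succeeds with $m$ samples, and put $n=2km$. If $\varphi(n)>16\varepsilon$, some flip graph has average degree greater than $16\varepsilon n^k$. Repeatedly deleting vertices of degree at most $8\varepsilon n^k$ leaves a nonempty flip graph $G$ with all degrees greater than $8\varepsilon n^k$.

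Apply Lemma 4 to $G$. We always have $Z_v\le\deg v$, and $Z_v\le\varepsilon n^k$ with probability at least $1-\delta$. Hence

$$\mathbb EZ_v\le\varepsilon n^k+\delta\deg v<\tfrac14\deg v.$$

Summing gives $\sum_v\mathbb EZ_v<e(G)/2$, which contradicts (6). Thus $\nu(16\varepsilon)\le2km$.

**Step 2: Upper bound.** We adapt the forward and reverse martingale argument of [12]. Draw $2n-1$ points $a_1,\dots,a_{2n-1}$, and let $A_t$ be the grid of the first $t$. For $n\le t\le2n-1$, set

$$P_t(x)=p_t^f(A_{t-1},x),\qquad Y_t=\frac{1-f(a_t)P_t(a_t)}2,\qquad e_t=\mathbb E[Y_t\mid A_{t-1}].$$

The learner returns $\hat f=\operatorname{sign}\sum_tP_t$. If it errs at $x$, then $\sum_t(1-f(x)P_t(x))/2\ge n/2$. So $\operatorname{err}(\hat f)\le\frac2n\sum_te_t$.

Let $\mathcal G_t$ be generated by the $k$ unordered sides of $A_t$ and by $a_{t+1},\dots,a_{2n-1}$. By symmetry of the rules, $Y_{t'}$ is $\mathcal G_t$-measurable for $t'>t$. Given $\mathcal G_t$, the sides of $A_t$ are in independent uniformly random orders. Thus (3) and Lemma 2 give

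$$\mathbb E[Y_t\mid\mathcal G_t]\le\varphi(t)/2\le\varphi(n)/2.$$

Use $2^y\le1+y$ on $[0,1]$ and condition successively on $\mathcal G_n,\mathcal G_{n+1},\dots$. This yields

$$\mathbb E\,2^{\sum_tY_t}\le e^{n\varphi(n)/2}.$$

Use $2^{-y}\le1-y/2$ on $[0,1]$ and condition successively on $A_{2n-2},A_{2n-3},\dots$. This yields

$$\mathbb E\big[e^{\sum_te_t/2}\,2^{-\sum_tY_t}\big]\le1.$$

The Cauchy–Schwarz inequality now gives $\mathbb Ee^{\sum_te_t/4}\le e^{n\varphi(n)/4}$. By Markov's inequality, with probability at least $1-\delta$,

$$\operatorname{err}(\hat f)\le2\varphi(n)+\frac{8\ln(1/\delta)}n. \tag{9}$$

Taking $n=\max\{\nu(\varepsilon/4),\lceil16\ln(1/\delta)/\varepsilon\rceil\}$ completes the proof. □

**Remark 2.** Given $m$ samples, this learner can take $n=\lceil m/2\rceil$ without knowing $\varepsilon$ or $\delta$. So our definition of learnability agrees with the one in [7], which asks for a single learning function.

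Theorem 1 shows that learnability is equivalent to $\varphi(n)\to0$. It does not exclude a limit strictly between $0$ and $1$, or arbitrarily slow convergence. The next subsection excludes both.

### C. Boosting Algorithm for Product Measures

Throughout this subsection, assume that

$$\varphi(s)\le1-\gamma\quad\text{for some }s\ge1\text{ and }\gamma\in(0,1]. \tag{10}$$

By (3), the rule $p_s$ has average advantage at least $\gamma$ on every $s$-box of cells. We transfer this advantage to arbitrary weights, which need not have product form.

The transfer rests on two facts. Any set $E$ of cells splits into disjoint $s$-boxes and at most $z_s(n)$ remaining cells. Also, a prediction at $c$ affects the advantage on $E$ only if $c\in E$. The learner may therefore act as if $c\in E$, even when membership depends on the hidden label.

**Lemma 5.** Let $W:X\times\{-1,1\}\to[0,1]$ be a known function, and let $n\ge1$. There is a rule $u$ with the following property. For every $f\in\mathcal F$ and every product measure $\mu$, put $w(x)=W(x,f(x))$. If $A$ is a sample of size $n-1$ and $x\sim\mu$ is independent of $A$, then

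$$\mathbb E\big[w(x)f(x)u^f(A,x)\big]\ \ge\ \gamma\big(\mathbb E_\mu w-\rho_s(n)\big). \tag{11}$$

*Proof.* **Step 1: Packing boxes.** For each $E\subseteq[n]^k$, fix a maximal family $\mathcal P(E)$ of pairwise disjoint $s$-boxes contained in $E$. The uncovered part of $E$ contains no $s$-box, so it has at most $z_s(n)$ cells.

Let $B$ be an $n$-grid. For an $s$-box $Q\subseteq[n]^k$, let $B_Q$ be the corresponding $s$-grid, with its cells indexed by $Q$. For $c\in E$, define

$$g(B,E,c)=\begin{cases}p_s^f(B_Q\setminus c,B(c)),&c\in Q\in\mathcal P(E),\\0,&c\text{ is uncovered}.\end{cases}$$

For fixed $E$, this depends on $f$ only through $f|_{B\setminus c}$. Applying (3) to each box of the packing gives

$$\sum_{c\in E}f(B(c))\,g(B,E,c)\ \ge\ \gamma\big(|E|-z_s(n)\big). \tag{12}$$

**Step 2: Introducing the weights.** Write $w_c=w(B(c))$. Let $E$ contain each cell $c$ independently with probability $w_c$. Define

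$$q(B,c)=\sum_{E\ni c}g(B,E,c)\prod_{c'\in E\setminus\{c\}}w_{c'}\prod_{c'\notin E}(1-w_{c'}).$$

The coefficients are nonnegative and sum to one, so $|q(B,c)|\le1$. They do not involve $w_c$. By (1), $q(B,c)$ therefore depends on $f$ only through $f|_{B\setminus c}$. Taking the expectation of (12) over $E$ gives

$$\sum_cw_c\,f(B(c))\,q(B,c)\ \ge\ \gamma\Big(\sum_cw_c-z_s(n)\Big). \tag{13}$$

**Step 3: Exchangeability.** Set

$$u^f(A,x)=\frac1{n^k}\sum_cq(A\oplus_cx,c).$$

This is a rule, because $(A\oplus_cx)\setminus c=A$. Since $\mu$ is a product measure, $A\oplus_cx$ has the law of a sample $B$ of size $n$ for every fixed $c$. The left side of (11) is thus $n^{-k}$ times the expectation of the left side of (13). Finally, $B(c)\sim\mu$ for each $c$, so $\mathbb Ew_c=\mathbb E_\mu w$. □

We combine this rule with the MadaBoost weights and their potential [14], [15]:

$$\theta(r)=\min\{1,e^{-r}\},\qquad \psi(r)=\begin{cases}e^{-r},&r\ge0,\\1-r,&r<0.\end{cases}$$

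For a target level $\eta\in(0,1)$, put

$$n=\zeta_s(\eta),\quad L=\ln\frac1{\gamma\eta},\quad \alpha=\frac{\gamma^2}{4(1+L)},\quad K=\Big\lceil\frac{k+1}\alpha\Big\rceil. \tag{14}$$

Let $n_j=\lceil n/2^j\rceil$ and $\eta_j=2^{jk}\eta$. Let $J$ be the least integer with $\eta_J\ge1$.

---

**Algorithm 1: Boosting from slices**

1. Set $t=0$ and $H_0\equiv0$.
2. Run the phases $j=J,J-1,\dots,0$, and then one final phase with $j=0$. In each phase, repeat the following $K$ times.
   - Draw a fresh sample $A$ of size $n_j-1$ and observe $f|_A$.
   - Let $u_t=u^f(A,\cdot)$ be given by Lemma 5, with grid size $n_j$ and $W(x,y)=\theta(yH_t(x))$.
   - Let $H_{t+1}$ be $H_t+\frac\gamma2u_t$, clipped pointwise to $[-L,L]$. Increase $t$ by one.
3. Return the majority vote of $\operatorname{sign}H_t$ over the $K$ rounds $t$ of the final phase.

---

**Theorem 2.** Under (10), Algorithm 1 uses at most $3K\zeta_s(\eta)$ samples. Its expected error is at most $16\eta$ for every $f\in\mathcal F$ and every product measure.

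*Proof.* Since $n_j-1<n/2^j$, the number of samples is at most $2Kn+Kn$. For the error, define

$$\Psi_t=\mathbb E\,\psi(f(x)H_t(x)),\qquad \Theta_t=\mathbb E\,\theta(f(x)H_t(x)),$$

where the expectations cover the samples and an independent $x\sim\mu$.

**Step 1: Progress in one round.** We have $\psi'=-\theta$, $|\theta'|\le\theta$ almost everywhere, and $\theta(r+b)\le e^{|b|}\theta(r)$. Taylor's formula gives

$$\psi(r+b)\le\psi(r)-b\,\theta(r)+b^2\theta(r)\qquad(|b|\le1/2).$$

Apply this with $r=f(x)H_t(x)$ and $b=\gamma f(x)u_t(x)/2$. Clipping the margin at $-L$ lowers the potential. Clipping it at $L$ raises the potential by at most $\frac\gamma2e^{-L}=\gamma^2\eta/2$.

In phase $j$, monotonicity of $z_s$ gives $\rho_s(n_j)\le2^{jk}\rho_s(n)\le\eta_j$. The current sample is independent of $H_t$, so Lemma 5 applies conditionally on $H_t$. Hence

$$\begin{aligned}\Psi_{t+1}&\le\Psi_t-\frac{\gamma^2}2(\Theta_t-\eta_j)+\frac{\gamma^2}4\Theta_t+\frac{\gamma^2\eta}2\\&\le\Psi_t-\frac{\gamma^2}4\Theta_t+\gamma^2\eta_j.\end{aligned}\tag{15}$$

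**Step 2: Progress in one phase.** On $[-L,L]$ we have $\psi\le(1+L)\theta$. Thus (15) implies

$$\Psi_{t+1}\le(1-\alpha)\Psi_t+\gamma^2\eta_j.$$

We claim that the potential is at most $8(1+L)\eta_j$ at the end of phase $j$. At the start of that phase it is at most $8(1+L)2^k\eta_j$. For $j=J$ this follows from $\Psi_0=1$, and otherwise it is the induction hypothesis. Since $(1-\alpha)^K\le2^{-k-1}$, the potential at the end is at most

$$4(1+L)\eta_j+\gamma^2\eta_j/\alpha=8(1+L)\eta_j.$$

**Step 3: The final phase.** This phase starts with potential at most $8(1+L)\eta$. Summing (15) over its rounds gives

$$\frac1K\sum_t\Theta_t\le\frac{8\eta}{\alpha K}+4\eta\le8\eta.$$

If $\operatorname{sign}H_t$ errs at $x$, then $\theta(f(x)H_t(x))=1$. The majority vote errs only where at least half of its voters do. Its expected error is therefore at most $16\eta$. □

### D. Characterization of Learnability

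**Theorem 3.** For every $k\ge1$ and every class $\mathcal F$, the following are equivalent.

1. $\mathcal F$ is PAC$_k$-learnable.
2. $\mathcal F$ is weakly learnable, that is, $R(m)<1/2$ for some $m$.
3. $\mathrm{fd}(\mathcal F)<\infty$.
4. $M(\varepsilon,\delta)$ is bounded by a polynomial in $1/\varepsilon$ and $\ln(1/\delta)$.

More precisely, let $s>\mathrm{fd}(\mathcal F)$ be an integer and put $\gamma=1-\varphi(s)>0$. Then, with an absolute constant $C$,

$$M(\varepsilon,\delta)\ \le\ \frac{Ck^2}{\gamma^2}\,\zeta_s\!\Big(\frac\varepsilon{256}\Big)\ln\frac2{\gamma\varepsilon}+\frac{32\ln(1/\delta)}\varepsilon. \tag{16}$$

In particular, a class of flip dimension $d$ satisfies

$$M(\varepsilon,\delta)=O_{\mathcal F}\Big(\varepsilon^{-(d+1)^{k-1}}\ln\frac2\varepsilon+\frac{\ln(1/\delta)}\varepsilon\Big). \tag{17}$$

*Proof.* Statement 4 implies statement 1. Taking $\varepsilon=\delta=1/8$ shows that statement 1 implies statement 2.

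If the flip dimension is infinite, then $\varphi\equiv1$ by Lemma 2. Letting $n\to\infty$ in (7) gives $R(m)\ge1/2$ for every $m$. Thus statement 2 implies statement 3.

Now assume statement 3. Apply Theorem 2 with $\eta=\varepsilon/256$, and put $m=3K\zeta_s(\eta)$. By (7),

$$\varphi(2km)\le4R(m)\le64\eta=\varepsilon/4.$$

So $\nu(\varepsilon/4)\le6kK\zeta_s(\eta)$. Theorem 1 and (14) give (16). Then (2) gives (17), and statement 4 follows. □

**Remark 3.** The flip density therefore obeys a zero–one law. Either $\varphi\equiv1$, or $\varphi(n)$ decays polynomially. It follows that a class is unlearnable exactly when arbitrarily large grids carry flip graphs of density at least $1/2$. Any other constant in $(0,1)$ gives the same criterion.

## V. Extensions and Optimality Analysis

### A. Optimal Rates under Finite VC$_k$ Dimension

The next theorem makes the sufficiency result of [7] quantitative. It also shows that the Zarankiewicz term in (16) is needed.

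**Theorem 4.** Let $k\ge1$ and $s\ge2$.

1. If $\mathrm{VC}_k(\mathcal F)<s$, then $\mathrm{fd}(\mathcal F)<s$ and
$$M(\varepsilon,\delta)\le2\zeta_s(\varepsilon/8)+32\ln(1/\delta)/\varepsilon.$$
2. There is a class with $\mathrm{VC}_k(\mathcal F)<s$ such that $M(\varepsilon,\delta)\ge\zeta_s(16\varepsilon)/(2k)$ for all $\varepsilon\in(0,1)$ and $\delta\in(0,1/8]$.

*Proof.* By (1), the endpoints of an edge of color $c$ have patterns that differ exactly at $c$.

**Step 1: The dimension.** Let $G$ be a flip graph on an $s$-grid, and put $D=s^k$. Some pattern is not realized by $\mathcal F$. This is automatic if a side has a repeated entry, and otherwise it follows from $\mathrm{VC}_k(\mathcal F)<s$.

Let $N(y)$ count the vertices with pattern $y$. Let $\Delta_c$ count the vertices with no edge of color $c$. If $y$ and $y'$ differ exactly at $c$, the matching of color $c$ shows that $N(y)-N(y')\le\Delta_c$.

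Walk from a most frequent pattern to a missing one, changing each cell at most once. This gives $\sum_c\Delta_c\ge2^{-D}|V(G)|$. Hence $\varphi(s)\le1-2^{-D}/D$, and Lemma 2 gives $\mathrm{fd}(\mathcal F)<s$.

**Step 2: The upper bound.** On any $n$-grid, a shattered set of cells contains no $s$-box. So the set of patterns has VC dimension at most $z_s(n)$. Pull the orientation of Lemma 1 back to a flip graph on this grid. Edges at one vertex have different colors, so every out-degree is still at most $z_s(n)$. Therefore $\varphi(n)\le2\rho_s(n)$, and Theorem 1 applies.

**Step 3: The lower bound.** Let each $X_i$ be a disjoint union of blocks $[n]$, one for each $n\ge1$. In the product of the $n$-th blocks, choose a set $S_n$ of size $z_s(n)$ with no $s$-box. Let $\mathcal F$ consist of the functions whose positive set lies in some $S_n$.

No concept is positive on a whole $s$-box, so $\mathrm{VC}_k(\mathcal F)<s$. Example 1 gives $\varphi(n)\ge\rho_s(n)$ for all $n$. Hence $\nu\ge\zeta_s$, and Theorem 1 applies. □

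**Remark 4.** For binary relations, the worst exponent of $1/\varepsilon$ is exactly $2$ among classes of flip dimension at most $1$, and exactly $3$ among classes of flip dimension at most $2$. For general parameters, finding this exponent is equivalent to finding the growth exponent of $\zeta_s$, which is the Zarankiewicz problem.

### B. Agnostic Learning

Call $\mathcal F$ *agnostically learnable* if, for every $\varepsilon>0$, some learner with a fixed sample size has the following guarantee. Given the slices of an arbitrary $y:X\to\{-1,1\}$ under an arbitrary product measure,

$$\mathbb E\,\mu(\hat f\ne y)\le\inf_{f\in\mathcal F}\mu(f\ne y)+\varepsilon.$$

This stronger property is the one that VC$_k$ dimension characterizes, in parallel with sample completion [4].

**Proposition 1.** A class is agnostically learnable if and only if its VC$_k$ dimension is finite.

*Proof.* Suppose that an $n$-box is shattered, and let $\mu$ be uniform on it. Every function equal to $-1$ outside this box has distance zero from $\mathcal F$. By Example 1 and Lemma 4, one such function forces expected error at least $(1-km/n)/2$. Thus infinite VC$_k$ dimension prevents agnostic learning.

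Conversely, let $\mathrm{VC}_k(\mathcal F)<s$ with $s\ge2$, and write $\rho=\rho_s(n)$. By the Sauer–Shelah lemma, $\mathcal F$ has at most $(e/\rho)^{\rho n^k}$ patterns on an $n$-grid. Predict the cells in lexicographic order by exponential weights over these patterns. With $N$ experts and $T$ rounds, the expected number of mistakes exceeds that of the best expert by at most $\sqrt{(T/2)\ln N}$ [19, Theorem 2.2].

Given a sample $A$ of size $n-1$, choose a uniform cell $c$. At $x$, make the prediction that this procedure makes at cell $c$ of $A\oplus_cx$, using one uniform threshold to randomize all predictions. By (1), the required labels are available. The grid $A\oplus_cx$ is a sample of size $n$ independent of $c$. The expected error of its best pattern is at most $\inf_f\mu(f\ne y)$. So the excess error is at most $\sqrt{\rho\ln(e/\rho)/2}$, which tends to zero. □

## VI. Illustrative Examples

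Both examples have $k=2$.

### A. A Learnable Class with Arbitrarily Large Pseudo-Cubes

By analogy with [9], [10], call a finite nonempty $\mathcal C\subseteq\mathcal F$ a *pseudo-cube* on $B$ if the following holds. For every $f\in\mathcal C$ and every cell $c$, some $f'\in\mathcal C$ has $f'|_{B\setminus c}=f|_{B\setminus c}$ and $f'(B(c))\ne f(B(c))$. In contrast to Definition 3, many concepts may use the same neighbor.

**Proposition 2.** There is a class with infinite VC$_2$ dimension and pseudo-cubes on arbitrarily large grids, for which $\varphi(n)\le4/n$ for all $n$.

*Proof.* The construction uses the idea of bounded time-stamps [21]. For each $r$ there is a finite tournament $T_r$ in which every set of at most $r$ vertices is beaten by a common vertex [20].

A *card* is a pair $(t,P')$, where $t\in T_r$ is its stamp and $P'$ is an $r\times r$ sign matrix. A *state* consists of an $r\times r$ sign matrix $P$ and cards $(t_a,P_a)$ for $a\in[r]$, subject to two conditions.

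- The stamps are distinct and induce a transitive tournament.
- If $t_a$ beats $t_{a'}$, then $P_a$ and $P$ agree on row $a'$.

Block $r$ has rows $[r]$. Its columns are $[r]$ together with all cards. A state defines a concept that equals $P$ on $[r]\times[r]$, equals $1$ where a row meets the column of its own card, and equals $-1$ elsewhere. Take disjoint blocks for all $r$, and let $\mathcal F$ contain all these concepts.

Every matrix $P$ occurs in a state, so the VC$_2$ dimension is infinite. Given a state and $(a,b)\in[r]^2$, flip $P(a,b)$. Give row $a$ a new card that contains the new matrix and a stamp beating the stamps of all other rows. The result is a state, and the concept changes only in row $a$. Among the columns in $[r]$, it changes only in column $b$. So the concepts of block $r$ form a pseudo-cube on $[r]\times[r]$.

Now consider any $n$-grid, and predict each cell $c$ from $f|_{B\setminus c}$ as follows. If its point lies on a visible slice, copy the label. Otherwise, find the visible card whose stamp beats those of all other visible cards. If there is such a card and the point lies in the square $[r]\times[r]$ of its block, use its matrix. In all other cases, predict $-1$.

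Among the grid rows in the target's block, the row with the winning stamp causes at most $n$ mistakes. Every other row causes at most one, at its own card. Repeated rows and columns cause none. So the rule makes at most $2n$ mistakes on each concept.

Every edge of a flip graph $G$ forces a mistake at one of its endpoints. Hence $e(G)\le2n|V(G)|$, and $\varphi(n)\le4/n$. □

This class is learnable from $O(\ln(2/\delta)/\varepsilon)$ samples by Theorem 1. By Proposition 1, it is not agnostically learnable. It also shows that the matching condition in Definition 3 cannot be replaced by the mere existence of a neighbor.

### B. A Class That Requires Improper Learning

A learner is *proper* if its output always belongs to $\mathcal F$. The following example hides the support of the measure, as in the multiclass separation of [9].

**Proposition 3.** There is a class with $\mathrm{VC}_2(\mathcal F)\le1$ on which every proper learner has worst-case expected error at least $1/9$, at every sample size.

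*Proof.* Let $X_1=X_2$ be a disjoint union of blocks $I_r$ of size $2r$. For $S\subset I_r$ with $|S|=r$, let $f_{r,S}$ equal $-1$ on $I_r^2\setminus S^2$ and $1$ elsewhere.

Suppose that such a concept is negative at $(x_1,y_2)$ and $(x_2,y_1)$, and positive at $(x_1,y_1)$ and $(x_2,y_2)$. The negative labels put all four coordinates in $I_r$. The positive labels then put them in $S$, which is a contradiction. So no $2$-box is shattered.

Given $m$, take $r=4m$ and choose $S$ uniformly. Let both marginals be uniform on $I_r\setminus S$. Every observed slice equals $-1$ on $I_r$ and $1$ elsewhere. If the sample contains $t\le2m$ distinct coordinates, then $S$ is conditionally uniform among the $r$-sets that avoid them. Each element of $I_r$ thus lies outside $S$ with conditional probability at least $(r-t)/(2r-t)\ge1/3$.

An output from another block has error $1$. An output $f_{r,S'}$ has error $(|S'\setminus S|/r)^2$. By Jensen's inequality, its conditional expectation is at least $1/9$. □

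**Remark 5.** An early version of [7] states sufficiency of finite VC$_k$ dimension for proper learning as well. Proposition 3 shows that this cannot hold when the learner is not given the measure. None of our proofs relies on that statement.

## VII. Conclusion

This work characterizes learnability in the original PAC$_k$ model by finiteness of the flip dimension. The flip density determines the sample complexity of each class at fixed confidence, up to constants in the accuracy and in the sample size. Packing boxes into the error set makes boosting possible under product measures, so every weakly learnable class is learnable at a polynomial rate. The worst such rate is governed by Zarankiewicz numbers.

The general bound (16) depends on the gap $\gamma$ and contains a logarithm that is absent from the lower bound. We have not determined whether either is necessary when the VC$_k$ dimension is infinite. The learners are information-theoretic, and no claim is made about their running time.
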